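# Learning Every Task from the Same Landmarks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A similarity function can be turned into a feature map by fixing a few "landmark" examples and describing each point by its similarities to them. Balcan, Blum and Srebro [3, 4] showed that this works even with $n$ similarity functions of which only an unknown convex combination is good. For any one task, a random set of landmarks is likely to yield a separator of large $L_1$ margin. They also suggested reusing the landmarks across tasks [4]. Their guarantee, however, fixes the task before the landmarks are drawn, whereas a representation is often built first and used later for tasks that nobody had in mind. So, can one set of landmarks serve *every* task for which some convex combination is good? If it can, how large must it be, and does it help to select the landmarks with care?

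We answer these questions up to constant factors. For margin $\gamma$, representative sets of mass $\tau$ and additional error $\eta$, all below an absolute constant, the worst-case number of landmarks is of order

$$d^*=\frac{\ln(1/\eta)\,\ln(2/\tau)}{\tau\gamma^2}+\frac{\ln n}{\tau\gamma}.$$

Specifically, (a) this many random landmarks serve all tasks at once, (b) the number of similarity functions enters only additively, so that $e^{1/\gamma}$ of them need no more landmarks than one, up to a constant factor, and (c) no method of selecting landmarks does better, even with full knowledge of the distribution and unlimited time. Most of the work lies in (c), which rests on a geometric result of independent interest: the logarithmic factor in the $\epsilon$-net theorem is necessary even for halfspaces with a *constant* margin.

## 2 Universal Landmarks

Fix a distribution $\mu$ on a domain $X$ and measurable similarity functions $K_1,\dots,K_n:X\times X\to[-1,1]$. A *task* is a distribution $P$ of pairs $(x,\ell)\in X\times\{-1,1\}$ with marginal $\mu$. Throughout, $\gamma,\tau\in(0,1]$ and $\eta\in(0,1/2]$. We use the following notion from [3, 4].

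**Definition 1** *For a task $P$, a similarity function $K$ and a possibly probabilistic set $R$ of representative points, let $g(x)=\mathbf E_{(x',\ell')\sim P}[\ell'K(x,x')\mid x'\in R]$. Then $K$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if, for some $R$ with $\Pr[R]\ge\tau$, the inequality*

$$\ell g(x)\ge\gamma \tag{1}$$

*holds with probability at least $1-\epsilon$ over $(x,\ell)\sim P$.*

A finite set of landmarks $S\subseteq X$ defines the feature map $\phi^S(x)=(K_i(x,z))_{i\le n,\,z\in S}$. By a *separator* we mean a function $h(x)=\langle\beta,\phi^S(x)\rangle$ with $\|\beta\|_1\le1$. The argument in [4] produces a separator that keeps half the margin on nearly all the examples satisfying (1). We ask for the same conclusion with the quantifiers exchanged.

**Definition 2** *A **witness** is a triple $(P,K,R)$ in which $P$ is a task, $K$ is a convex combination of $K_1,\dots,K_n$, and $\Pr[R]\ge\tau$. The set $S$ **serves** this witness if some separator $h$ satisfies*

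$$\Pr_{(x,\ell)\sim P}\big[\ell g(x)\ge\gamma\ \text{ and }\ \ell h(x)<\gamma/2\big]\le\eta .$$

*It is **$(\eta,\gamma,\tau)$-universal** if it serves every witness.*

If $S$ is universal, every task with an $(\epsilon,\gamma,\tau)$-good convex combination has a separator of error at most $\epsilon+\eta$ at margin $\gamma/2$. This includes tasks chosen after $S$ has been seen.

**Theorem 1** *There is an absolute constant $c_1$ such that, for any $\delta\in(0,1)$, a sample $S$ of*

$$d\ge c_1\left(d^*+\frac{\ln(1/\delta)}{\tau\gamma}\right)$$

*independent points from $\mu$ is $(\eta,\gamma,\tau)$-universal with probability at least $1-\delta$.*

The idea is to exchange the roles of examples and landmarks. A reweighting of a task acts as a voting classifier on landmarks, and $S$ acts as its training set. Let $\pi$ be the task with uniformly random labels, and put $L=\ln(2/\eta)$. Call a distribution $Q$ on $X\times\{-1,1\}$ *smooth* if its density with respect to $\pi$ is at most $e^L$, and write

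$$f_{i,Q}(z)=\mathbf E_{(x,\ell)\sim Q}[\ell K_i(x,z)].$$

We need the following form of the margin bound. Its proof follows Schapire et al. [13] and Langford, Seeger and Megiddo [9].

**Lemma 1** *Fix $i$, $t\in(0,1]$, $u\in(0,1/2]$ and $\delta'\in(0,1)$, and let $k=\lceil 8t^{-2}\ln(2/u)\rceil$. With probability at least $1-\delta'$ over $S\sim\mu^d$, every smooth $Q$ with $|f_{i,Q}|\le\gamma/2$ on $S$ satisfies*

$$\mu\{|f_{i,Q}|>\gamma/2+t\}\le 4u+4\,\frac{kL+\ln(1/\delta')}{d}.$$

**Proof:** For a sequence $\omega=((x_1,\ell_1),\dots,(x_k,\ell_k))$, let $A_\omega$ be the set of $z$ with $|\frac1k\sum_j\ell_jK_i(x_j,z)|>\gamma/2+t/2$. Let $N_\omega$ count the sample points in $A_\omega$. For fixed $\omega$ we have $\mathbf E_S\,e^{-N_\omega}\le e^{-d\mu(A_\omega)/2}$. So by Markov's inequality, with probability at least $1-\delta'$,

$$\mathbf E_{\omega\sim\pi^k}\exp\big(d\mu(A_\omega)/2-N_\omega\big)\le1/\delta'.$$

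On this event, the density bound and Jensen's inequality give, for every smooth $Q$,

$$\mathbf E_{\omega\sim Q^k}\big[d\mu(A_\omega)/2-N_\omega\big]\le kL+\ln(1/\delta').$$

By Hoeffding's inequality, for each $z$ the average defining $A_\omega$ is within $t/2$ of $f_{i,Q}(z)$ with probability at least $1-u$ over $\omega\sim Q^k$. Hence $\mathbf E\,\mu(A_\omega)\ge\frac12\mu\{|f_{i,Q}|>\gamma/2+t\}$, and the assumption on $Q$ gives $\mathbf E\,N_\omega\le ud$. Substituting these bounds proves the lemma. ∎

**Proof of Theorem 1:** Let $t_j=2^j\gamma/4$ for $0\le j\le j_*$, where $1/2<t_{j_*}\le1$. Apply Lemma 1 for every $i$ and $j$, with $t=t_j$, $u_j=4^{-j}\tau/32$ and $\delta_j=2^{j-j_*-1}\delta/n$, and let $k_j$ be the corresponding value of $k$. With probability at least $1-\delta$ all the conclusions hold, and we assume that they do. Summing geometric series gives

$$\sum_j4t_ju_j\le\frac{\tau\gamma}{16},\qquad \sum_jt_jk_j=O\Big(\frac{\ln(2/\tau)}{\gamma}\Big),\qquad \sum_jt_j\ln\frac1{\delta_j}=O\Big(\ln\frac{2n}\delta\Big).$$

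Therefore, if $c_1$ is large enough, then for every $i$ and every smooth $Q$ with $|f_{i,Q}|\le\gamma/2$ on $S$,

$$\mathbf E_\mu\big[|f_{i,Q}|-3\gamma/4\big]_+\le\sum_jt_j\,\mu\{|f_{i,Q}|>\gamma/2+t_j\}<\tau\gamma/4. \tag{2}$$

Now take any witness, with $K=\sum_i\alpha_iK_i$, and let $G$ be the set of pairs satisfying (1). We may assume $P(G)>\eta$. Every distribution $Q$ on $G$ satisfies

$$\gamma\le\mathbf E_Q[\ell g(x)]=\sum_i\alpha_i\,\mathbf E[\ell'f_{i,Q}(x')\mid x'\in R]\le\frac{3\gamma}4+\frac1\tau\max_i\mathbf E_\mu\big[|f_{i,Q}|-3\gamma/4\big]_+. \tag{3}$$

Let $\mathcal Q$ consist of the distributions on $G$ whose density with respect to $P$ is at most $1/\eta$. All of them are smooth. By (2) and (3), each $Q\in\mathcal Q$ has $|f_{i,Q}(z)|>\gamma/2$ for some $i$ and some $z\in S$.

We finish with the duality argument used for hard-core sets [7]. The convex set $\{\mathbf E_Q[\ell\phi^S(x)]:Q\in\mathcal Q\}$ misses the open $L_\infty$ ball of radius $\gamma/2$. Separating the two gives a separator $h$ with $\mathbf E_Q[\ell h(x)]\ge\gamma/2$ for all $Q\in\mathcal Q$. If $G\cap\{\ell h(x)<\gamma/2\}$ had mass at least $\eta$, conditioning $P$ on it would give a member of $\mathcal Q$ that violates this inequality. So $S$ serves the witness. ∎

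To see what universality costs, it is useful to compare with a list of tasks that is fixed in advance. Here a boosting argument in the style of [5] improves on the factor $\ln(1/\delta)/(\tau\gamma^2)$ that [4] pays for confidence.

**Theorem 2** *Fix $T$ witnesses. For any $n$, a sample of $d\ge\frac{32\ln(1/\eta)}{\tau\gamma^2}+\frac{8\ln(T/\delta)}{\tau\gamma}$ points from $\mu$ serves all of them with probability at least $1-\delta$.*

**Proof:** Consider one witness, with $P(G)>0$, and process the landmarks $z_1,\dots,z_d$ in order. Start with $h_0=0$ and $w_0=0$, and let $\Phi_j=\mathbf E_P[\mathbf 1_G\exp(w_j\gamma/2-\ell h_j(x))]$.

At step $j$, let $Q$ have density with respect to $P$ proportional to the integrand of $\Phi_{j-1}$. Put $f(z)=\mathbf E_Q[\ell K(x,z)]$ and $Y_j=[|f(z_j)|-3\gamma/4]_+$. If $Y_j>0$, obtain $h_j$ and $w_j$ by adding $\frac\gamma4\operatorname{sign}(f(z_j))K(\cdot,z_j)$ to $h_{j-1}$ and $\frac\gamma4$ to $w_{j-1}$. Otherwise change nothing. Hoeffding's lemma gives $\Phi_j\le\Phi_{j-1}e^{-\gamma Y_j/4}$.

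By (3), applied to the single function $K$, the mean of $Y_j\in[0,1]$ given the past is at least $\tau\gamma/4$. The mean of $e^{-Y_j}$ given the past is thus at most $e^{-\tau\gamma/8}$. With probability at least $1-\delta/T$ we get $\sum_jY_j\ge d\tau\gamma/8-\ln(T/\delta)\ge4\ln(1/\eta)/\gamma$. Then $\Phi_d\le\eta$, and $h_d/w_d$ is the required separator. ∎

The factor $\ln(2/\tau)$ is absent from Theorem 2. In Theorem 1 it looks like the usual waste of random sampling, which careful selection ought to remove. The next two sections show that it cannot be removed.

Theorem 1 is closest in spirit to a result of Bach [2], who shows that one draw of random features approximates a whole ball of a kernel space, with upper and lower bounds that match up to logarithms. That result concerns one feature family and controls the $L_2$ norm of the coefficients. In our setting this bounds their $L_1$ norm only by $O(\tau^{-1/2})$, which loses a factor $\sqrt\tau$ in the margin.

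## 3 Nets with a Margin

We now construct a set of unit vectors such that every small subset stays far from some heavy halfspace.

**Theorem 3** *There are absolute constants $\rho,c_2,\tau_0\in(0,1)$ such that, for every integer $m\ge1$ and every $\tau\le\tau_0$, some finite set $Z$ of unit vectors in a Euclidean space has the following property. For every $S\subseteq Z$ with $|S|\le c_2\,m\ln(1/\tau)/\tau$, there are a unit vector $q$ and a set $Z'\subseteq Z$ with $|Z'|\ge\tau|Z|$ such that*

$$\langle q,z\rangle=\frac{\rho}{\sqrt m}\ \ \text{ for } z\in Z',\qquad 0\le\langle q,z\rangle\le\frac{\rho}{100\sqrt m}\ \ \text{ for } z\in S.$$

*Moreover, $Z'$ splits into $m$ parts of equal size that lie in mutually orthogonal subspaces.*

The main case is $m=1$. The directions $q$ will be the words of a code, and the points of $Z$ will be codewords with some coordinates erased. For a constant margin, the code must keep linear distance after each erasure. For the halfspaces to be hard to hit, each erasure must be so large that exponentially many codewords agree on what remains. The first lemma obtains both properties for many erasure patterns at once, using a code in the style of Tanner [14]. Let $\kappa=2^{-12}$.

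**Lemma 2** *There is an absolute constant $\Delta>0$ such that, for every sufficiently large power of four $M$, there are a linear code $C\subseteq\mathbb F_2^M$ of codimension at most $\kappa M$ and coordinate sets $J_1,\dots,J_M$, each of size $(1-2^{-10})M$, such that:*

1. *$|J_i\setminus J_j|\ge2\kappa M$ whenever $i\ne j$.*
2. *Each restriction $C_i=\{a|_{J_i}:a\in C\}$ has minimum distance at least $\Delta M$.*
3. *All the $C_i$ have the same size.*

**Proof:** Write $M=N^2$ with $N=2^r$, and index the coordinates by pairs $(s,t)\in\mathbb F_2^r\times\mathbb F_2^r$. A *line* is a set on which $s$, $t$ or $s+t$ takes a fixed value, called its *index*. There are three directions, each with $N$ disjoint lines of $N$ points. Lines in different directions meet in exactly one point.

By the Gilbert–Varshamov bound, there is a binary linear code of length $N$, codimension at most $\kappa N/3$ and distance at least $\Delta_0N$, where $\Delta_0>0$ is absolute. Order each line arbitrarily, and let $C$ consist of the words whose restriction to every line lies in this code. The codimension of $C$ is at most $\kappa M$.

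For each subspace $H\subseteq\mathbb F_2^r$ of codimension five, let $J_H$ be the complement of $H\times H$. If $H\ne H'$, then $|H\cap H'|\le|H'|/2$, and so $|J_H\setminus J_{H'}|\ge\frac34 2^{-10}M\ge2\kappa M$.

Call a line *intact* if its index is outside $H$. Intact lines are contained in $J_H$. If two of $s,t,s+t$ lie in $H$ then all three do, so every point of $J_H$ lies on at least two intact lines.

Suppose that $a\in C$ is nonzero somewhere in $J_H$. Then some intact line contains at least $\Delta_0N$ nonzero entries of $a$. Through each of them passes a second intact line. These second lines are distinct, and at least half of them share a direction and are therefore disjoint. Each contains at least $\Delta_0N$ nonzero entries. Thus $a|_{J_H}$ has weight at least $\Delta M$, where $\Delta=\Delta_0^2/2$.

Finally, for large $r$ there are at least $2^{5(r-5)}\ge M(M+1)$ choices of $H$. Some $M$ of them give restrictions of the same dimension. ∎

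Any one of the sets $C_i$ contains a restriction of every codeword, so the restrictions are still easy to hit. Discarding half of them at random removes all such shortcuts. Let $k=\kappa M/8$.

**Lemma 3** *For large $M$ there are nonempty sets $B_i\subseteq C_i$, $i\le k$, whose disjoint union $B$ has the following property. For every $S\subseteq B$ with $|S|\le|B|/4$, there is a word $a\in C$ such that*

$$B(a)=B\cap\{a|_{J_1},\dots,a|_{J_k}\}$$

*is disjoint from $S$ and has at least $k/8$ elements.*

**Proof:** Put each element of $C_i$ into $B_i$ independently with probability $1/2$. Let $F=2^{\kappa M}=2^{8k}$ and $\zeta=\sqrt{k/F}$. We claim that with positive probability, for all $i\le k$ and all functions $\psi_j:C_j\to\{0,1\}$,

$$\Big|\mathbf E_{a\in C}\Big[\big(\mathbf 1_{B_i}(a|_{J_i})-\tfrac12\big)\prod_{j\le k,\ j\ne i}\psi_j(a|_{J_j})\Big]\Big|\le\zeta. \tag{4}$$

Let $U_i$ be the subspace of codewords supported in $J_i$. It suffices to prove (4) with $a$ uniform in each coset $A\subseteq C$ of $U_i$.

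Restriction to $J_i$ is injective on $A$, so the values $\mathbf 1_{B_i}(a|_{J_i})$ for $a\in A$ are independent fair bits. For $j\ne i$, the codewords supported in $J_i\setminus J_j$ form a subspace of $U_i$ of dimension at least $2\kappa M-\kappa M$. Hence $a|_{J_j}$ takes at most $|A|/F$ values on $A$, and the product in (4) is one of at most $2^{k|A|/F}$ functions on $A$.

By Hoeffding's inequality and a union bound, the failure probability on $A$ is at most

$$2^{k|A|/F}\cdot2e^{-2\zeta^2|A|}\le2e^{-k|A|/F}.$$

Here $|A|/F\ge2^{|J_i|-2\kappa M}\ge2^{M/2}$, and there are at most $k2^M$ pairs $(i,A)$. This proves the claim.

Fix sets satisfying (4). Taking every $\psi_j=1$ shows that $|B_i|\ge|C_i|/3$. Given $S$, let $T_i=B_i\setminus S$. For uniform $a\in C$, the expected number of $i$ with $a|_{J_i}\in T_i$ is $(|B|-|S|)/|C_1|\ge k/4$. This number is therefore at least $k/8$ with probability at least $1/8$. So there is a set $I\subseteq\{1,\dots,k\}$ with $|I|\ge k/8$ and

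$$\Pr_a\big[a|_{J_i}\in T_i\text{ for all }i\in I\big]\ge2^{-k-3}.$$

Now consider

$$\mathbf E_a\Big[\prod_{i\in I}\mathbf 1_{T_i}(a|_{J_i})\prod_{i\notin I}\big(1-\mathbf 1_{B_i}(a|_{J_i})\big)\Big].$$

As in the usual counting argument for quasirandom hypergraphs, replace the factors with $i\notin I$ by $1/2$, one at a time. By (4), each replacement changes the expectation by at most $\zeta$. The expectation is thus at least $2^{-2k-3}-k^{3/2}2^{-4k}>0$. Any $a$ that contributes to it has the required properties. ∎

**Proof of Theorem 3:** Let $M$ be the largest power of four with $2^M\le1/(16\tau)$. If $\tau_0$ is small enough, then Lemmas 2 and 3 apply, and $k_0=k/8$ is an integer of order $\ln(1/\tau)$.

For a word $y$ defined on a coordinate set $J$, let $v(y)=|J|^{-1/2}\sum_{j\in J}e_{j,y_j}$, where the vectors $e_{j,0},e_{j,1}$ are orthonormal. For $a\in C$ and $y\in C_i$ we have

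$$\langle v(a),v(y)\rangle=\rho_0\left(1-\frac{\operatorname{dist}(a|_{J_i},y)}{|J_i|}\right),\qquad\rho_0=\sqrt{1-2^{-10}}.$$

This equals $\rho_0$ if $y=a|_{J_i}$, and lies in $[0,(1-\Delta)\rho_0]$ otherwise. Fix an integer $p$ with $(1-\Delta)^p\le1/100$, and put $\rho=\rho_0^p$. For the unit vectors $v(a)^{\otimes p}$ and $v(y)^{\otimes p}$, the inner product is $\rho$ in the first case and lies in $[0,\rho/100]$ in the second.

Let $Z$ consist of $W=\lfloor mk_0/(\tau|B|)\rfloor$ copies of $\{v(y)^{\otimes p}:y\in B\}$, placed in mutually orthogonal spaces. Since $|B|\le k2^M$, we have $W\ge2m$ and

$$\frac{mk_0}{2\tau}\le|Z|\le\frac{mk_0}\tau .$$

For a suitable $c_2$, the hypothesis on $S$ implies $|S|\le|Z|/8$. Then at least $W/2\ge m$ copies contain at most $|B|/4$ points of $S$ each. In each of $m$ such copies, take the word $a$ given by Lemma 3 and put $k_0$ points of $B(a)$ into $Z'$. Let $q$ be the sum of the $m$ corresponding vectors $v(a)^{\otimes p}$, divided by $\sqrt m$. Then $|Z'|=mk_0\ge\tau|Z|$, and the inner products are as stated. ∎

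To compare this with earlier work, let $Z$ be a finite subset of a Euclidean unit ball. Call $S$ a *$\tau$-net with margin $\lambda$* if every halfspace containing a $\tau$ fraction of $Z$ is within distance $\lambda$ of a point of $S$. Alon, Hanneke, Moran and Waknine [1, Theorem 2.1] recently showed that the optimal size is $\Theta(1/(\tau\lambda^2))$ when $S$ may lie anywhere in the space. Landmarks must come from the domain, which corresponds to requiring $S\subseteq Z$. For $\lambda\le\rho/2$ and $\tau\le\tau_0$, the optimal size is then

$$\Theta\left(\frac{\ln(1/\tau)}{\tau\lambda^2}\right).$$

The lower bound is Theorem 3 with $m=\lfloor\rho^2/(4\lambda^2)\rfloor$. The upper bound holds for a random sample, by the margin bound of Larsen and Schalburg [10].

The lower bound of Grønlund, Kamma and Larsen [6] also contains this logarithm, but concerns random samples only. Pach and Tardos [11] obtain it for arbitrary nets and halfspaces in $\mathbb R^4$, with no margin. Their construction, like Lemma 3, thins out a family of partially specified strings. No construction in a fixed dimension can give Theorem 3, since there a constant margin allows nets whose size does not depend on $\tau$.

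## 4 Lower Bounds for Selected Landmarks

We can now match Theorem 1 in all four parameters.

**Theorem 4** *There is an absolute constant $c_3>0$ such that, for all $n\ge1$ and $\eta,\gamma,\tau\le c_3$, there are a distribution $\mu$ and $n$ symmetric similarity functions for which every $(\eta,\gamma,\tau)$-universal set has at least $c_3d^*$ points.*

**Proof:** It suffices to prove a lower bound for each term of $d^*$ separately.

*The first term.* Take $Z\subseteq\mathbb R^D$ from Theorem 3, with $2\tau$ in place of $\tau$ and with

$$m=\left\lfloor\frac{\rho^2\ln(1/\eta)}{128\gamma^2}\right\rfloor .$$

For small $c_3$ we have $m\ge4/\gamma^2$. Let $X$ be the disjoint union of $\mathbb R^D$ and a copy of $Z$. Let $\mu$ be an equal mixture of $N(0,I)$ on the first part and the uniform distribution on the second. All $n$ similarity functions equal $K$, where

$$K(x,z)=K(z,x)=\sin\langle x,z\rangle\qquad(x\in\mathbb R^D,\ z\in Z)$$

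and $K=0$ on all other pairs.

Suppose $|S|\le c_2m\ln(1/(2\tau))/(2\tau)$, and obtain $q$ and $Z'$ from $S\cap Z$. Label all of $Z$ positive and let $R=Z'$, so that $\Pr[R]\ge\tau$. On $\mathbb R^D$, the function $g(x)$ is the average of $\sin\langle x,z\rangle$ over $z\in Z'$. Label each $x\in\mathbb R^D$ by the sign of $g(x)$. Any separator has the form $h(x)=\sum_{z\in S\cap Z}\beta_z\sin\langle x,z\rangle$ on $\mathbb R^D$, with $\|\beta\|_1\le1$.

Let $\theta=(8\gamma\sqrt m/\rho)\,q$ and $y\sim N(0,I)$. Because the parts of $Z'$ are orthogonal, $g(\theta+y)$ is an average of $m$ independent variables in $[-1,1]$. Each has mean $e^{-1/2}\sin(8\gamma)\ge2\gamma$. Chebyshev's inequality gives $\Pr[g(\theta+y)\ge\gamma]\ge3/4$. On the other hand, for every $y$,

$$h(\theta+y)+h(\theta-y)=2\sum_z\beta_z\sin\langle\theta,z\rangle\cos\langle y,z\rangle\le0.16\,\gamma .$$

By symmetry, $\Pr[h(\theta+y)\ge\gamma/2]\le1/2$. So the set $E=\{x\in\mathbb R^D:g(x)\ge\gamma,\ h(x)<\gamma/2\}$ has mass at least $1/4$ under $N(\theta,I)$.

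The likelihood ratio of $N(\theta,I)$ to $N(0,I)$ has second moment $e^{\|\theta\|^2}\le\eta^{-1/2}$. By Cauchy–Schwarz, $\mu(E)\ge\sqrt\eta/32>\eta$. All points of $E$ are labeled positive, and $h$ was arbitrary, so $S$ is not universal.

*The second term.* If $n\le(\tau\gamma)^{-2}$, this term is at most a constant times the first. Otherwise let $s=\lfloor1/(2\tau\gamma)\rfloor$ and $r=\lfloor\log_4(n/s)\rfloor=\Omega(\ln n)$. Let $Y$ consist of $s$ disjoint blocks of size $2r$. At most $s4^r\le n$ sets of size $r$ lie within a single block. List them as $A_1,\dots,A_n$, repeating sets if necessary. Let $\mu$ be uniform on $X=\{-1,1\}^n\times Y$, and define

$$K_i\big((\sigma,y),(\sigma',y')\big)=\sigma_i\sigma_i'\,\mathbf 1[y\in A_i\text{ or }y'\in A_i].$$

If $|S|\le sr$, some block contains the second coordinates of at most $r$ landmarks, so some $A_i$ contains none. Consider the task $\ell=\sigma_i$. The points with $y'\in A_i$ have mass $1/(2s)\in[\tau\gamma,\tau]$. Put them in $R$, and add other points at random so that $\Pr[R]=\tau$. The product $\ell\ell'K_i$ is always nonnegative, and equals $1$ when $y'\in A_i$. Thus (1) holds everywhere for $K=K_i$.

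However, when $y\notin A_i$ the vector $\phi^S(\sigma,y)$ does not depend on $\sigma_i$. Every classifier based on it therefore has error at least $1/4>\eta$. So a universal set has more than $sr=\Omega(\ln n/(\tau\gamma))$ points. ∎

In the first construction, most examples may fail (1). One might suspect that the factor $\ln(1/\tau)$ disappears if we consider only tasks with small $\epsilon$ and measure only the total error at margin $\gamma/2$. The next theorem rules this out.

**Theorem 5** *There are absolute constants $c_4,\epsilon_0>0$ such that, for all $\gamma,\tau\le c_4$, some distribution $\mu$ and single symmetric similarity function $K$ have the following property. For every $S$ with $|S|\le c_4\ln(1/\tau)/(\tau\gamma^2)$, there are a task and an $\epsilon\in[\epsilon_0,1/100]$ such that $K$ is $(\epsilon,\gamma,\tau)$-good for the task, but every separator has $\Pr[\ell h(x)<\gamma/2]\ge7\epsilon$.*

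**Proof:** Put $s=\rho/250$, $m=\lfloor s^4/\gamma^2\rfloor$ and $u=\gamma\sqrt m/s$. For small $c_4$ we have $s/2\le u\le s$. Use the first construction above, now applying Theorem 3 with $10\tau/s$ in place of $\tau$. Give $Z$ total mass $s/10$, and distribute the rest as $N(0,s^2I)$.

Obtain $q$ and $Z'$ from $S\cap Z$, label $Z$ positive, and let $R=Z'$. Let $v$ be the mean of $Z'$ and $b=\sqrt m\,\|v\|$. We have $b\le1$ by orthogonality, and $b\ge\rho$ because $\langle q,v\rangle=\rho/\sqrt m$. Label $x\in\mathbb R^D$ by the sign of $\langle x,v\rangle$, and set $\epsilon=2u/b\in[s,1/125]$.

We first check goodness. The Gaussian variable $\langle x,v\rangle$ has standard deviation $\gamma b/u$, so $\Pr[|\langle x,v\rangle|<2\gamma]\le1.6u/b$. Since $|\sin t-t|\le|t|^3/6$, the difference $g(x)-\langle x,v\rangle$ is an average of $m$ independent centered variables with second moments at most $s^6$. It exceeds $\gamma$ in absolute value with probability at most $s^6/(m\gamma^2)\le4s^2\le s/10$. Including the mass of $Z$, condition (1) fails with probability at most $1.6u/b+s/5\le\epsilon$.

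Now let $h$ be any separator and put $\theta=(99\gamma\sqrt m/\rho)\,q$. Then

$$\langle\theta,v\rangle=99\gamma,\qquad\|\theta\|\le0.4s,\qquad|h(x+\theta)-h(x)|\le0.99\gamma\ \text{ for all }x\in\mathbb R^D.$$

Let $A=\{x:-99\gamma<\langle x,v\rangle<0,\ \langle x,q\rangle\le0\}$. For $x\in A$, the points $x$ and $x+\theta$ have opposite labels, so $h$ misses margin $\gamma/2$ on at least one of them.

The slab $-99\gamma<\langle x,v\rangle<0$ has a width of $99u/b\le0.4$ standard deviations, so its Gaussian mass is at least $36u/b$. Given a negative value of $\langle x,v\rangle$, the variable $\langle x,q\rangle$ is Gaussian with negative mean. Hence $A$ has Gaussian mass at least $18u/b$. For $x\in A$, the density at $x+\theta$ is at least $e^{-0.08}>0.9$ times the density at $x$. Since $A$ and $A+\theta$ are disjoint,

$$\Pr[\ell h(x)<\gamma/2]\ge(1-s/10)\cdot0.9\cdot18u/b\ge7\epsilon. \qquad ∎$$

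## 5 Open Questions and Discussion

Theorems 1 and 4 settle the worst-case size of a universal set in the sense of Definition 2. Theorem 5 shows that, for a small constant $\eta$, the factor $\ln(1/\tau)$ remains when only the total margin error counts. We have not determined the answer when only tasks with $\epsilon=0$ need to be served. The second term of $d^*$ is then still needed for $n>(\tau\gamma)^{-2}$, by the proof of Theorem 4. Is the product of logarithms in the first term needed as well?

The similarity functions in our lower bounds are symmetric but indefinite. Positive semidefiniteness constrains the similarities among ordinary examples, and so may make those examples useful as landmarks. How much smaller can universal sets be when all the $K_i$ are kernels? On the geometric side, our constant $\rho$ is extremely small, and we do not know the largest margin at which nets can require $\Omega(\ln(1/\tau)/\tau)$ points.

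Finally, selecting landmarks has been found useful in practice, both for single tasks [8] and for transfer [12]. Theorem 4 shows that any guarantee of substantial savings over all tasks must use further structure in the data. A natural goal is an algorithm that uses only unlabeled examples and efficiently finds a universal set of nearly the smallest size for the distribution at hand.
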